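\documentclass[smallextended,numbook,runningheads]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Converse Inheritance for Infinite Hankel Tensors of Even Order under Carleman's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Converse Inheritance for Hankel Tensors}
\institute{}
\maketitle

\begin{abstract}
Positive semi-definiteness of a Hankel tensor of even order $m$ is inherited by the multiples of $m$. We determine the growth of an infinite generating sequence for which this inheritance can be reversed. Suppose that the $m^{\rm th}$-order Hankel tensors generated by $(h_k)_{k\ge0}$ are positive semi-definite in every dimension. If their diagonal entries satisfy Carleman's condition $\sum_k h_{mk}^{-1/(mk)}=\infty$, then all the associated Hankel matrices are positive semi-definite, so that $(h_k)$ is a moment sequence. We also prove this moment theorem in several variables, with Carleman's condition in each variable. The threshold is exact: under any log-convex bound that violates Carleman's condition, the set of even orders at which positivity holds can be any set closed under taking multiples. The main tool concerns finite tensors. If a Hankel tensor of order $m$ is positive semi-definite and a leading block of its associated Hankel matrix has a negative eigenvalue, then the inherited tensor of order $qm$, $q\ge2$, is positive definite. Once the dimension of the inherited tensor is at least the size of the block, its minimal H-eigenvalue has a positive lower bound that depends on an initial segment of the generating vector but not on the dimension.
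\end{abstract}

\section{Introduction}

Hankel matrices and moment problems are tied together by Hamburger's theorem: a real sequence consists of the moments of a positive measure on $\R$ exactly when all the Hankel matrices that it generates are positive semi-definite \cite{Schmudgen17}. The same sequence generates Hankel tensors of every order. This paper asks what positivity at one even order says about the other orders, and in particular whether it produces a measure.

Let ${\bf h}=(h_0,h_1,\dots)$ be a real sequence, finite or infinite. The \emph{Hankel tensor} $\ten{H}_{m,n}$ of order $m$ and dimension $n$ generated by ${\bf h}$ has the entries
$$
h_{i_1+i_2+\dots+i_m},\qquad 0\le i_1,\dots,i_m\le n-1 .
$$
We write $H_n=\ten{H}_{2,n}$ for the Hankel matrices. Let $L$ be the linear functional with $L(t^k)=h_k$, and identify ${\bf x}\in\R^n$ with the polynomial $p(t)=\sum_k x_kt^k$. The convolution formula of Ding, Qi and Wei \cite{DQW} then reads
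$$
\ten{H}_{m,n}{\bf x}^m=L(p^m).
$$
For even $m$, the tensor is \emph{positive semi-definite} if this form is nonnegative, and its minimal H-eigenvalue is \cite[Theorem 5]{Qi05}
\begin{equation}\label{eq_min}
\lambda_{\min}(\ten{H}_{m,n})=\min\Big\{L(p^m):\ \sum\nolimits_k x_k^m=1\Big\}.
\end{equation}
A Hankel tensor is \emph{strong} if its associated Hankel matrix, which has the same generating vector, is positive semi-definite \cite{Qi15}.

Unless stated otherwise, $m\ge2$ is even. We call an infinite sequence ${\bf h}$, or its functional $L$, \emph{$m$-positive} if $\ten{H}_{m,n}$ is positive semi-definite for all $n$, and \emph{strong} if it is $2$-positive. Put
$$
S({\bf h})=\{m\in\{2,4,6,\dots\}:\ {\bf h}\text{ is $m$-positive}\}.
$$

Qi \cite{Qi15} proved that strong Hankel tensors of even order are positive semi-definite. Ding, Qi and Wei \cite{DQW} extended this to their first inheritance property, by which $S({\bf h})$ is closed under taking multiples. They also computed sum-of-squares and augmented Vandermonde decompositions of strong Hankel tensors. In a fixed dimension, inheritance has no converse: positive semi-definite Hankel tensors that are not strong are given in \cite{Qi15,WLQX}.

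For infinite sequences, the best converse known to us is due to Ghasemi, Marshall and Wagner \cite{GMW}; see also \cite{GK}. Their theorem, which also holds in several variables, shows that an $m$-positive sequence with $|h_k|\le CR^k$ is the moment sequence of a measure on $[-R,R]$. It rests on Jacobi's representation theorem \cite{Jacobi} for Archimedean modules, and it concerns measures of compact support.

Our main result identifies the exact threshold. By a \emph{growth sequence} we mean a positive sequence $(M_k)_{k\ge0}$ with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. Consider all ${\bf h}$ with $|h_k|\le M_k$ for every $k$.
\begin{itemize}
\item If $\sum_k M_k^{-1/k}=\infty$, then $S({\bf h})$ is either empty or contains all even orders (Theorem \ref{thm_converse} and Corollary \ref{cor_all}).
\item If $\sum_k M_k^{-1/k}<\infty$, then every set of even orders that is closed under taking multiples occurs as $S({\bf h})$ (Theorem \ref{thm_sets}).
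\end{itemize}
On one side of Carleman's condition, therefore, positivity at any single even order is equivalent to the existence of a measure. On the other side, the first inheritance property is the only relation between the orders. The first statement extends to several variables (Theorem \ref{thm_multi}). There it shows that squares can be replaced by $m^{\rm th}$ powers in Nussbaum's moment theorem \cite{Nussbaum} and in Lasserre's approximation theorem \cite{Lasserre}.

The converse comes from an eigenvalue estimate for finite tensors (Theorem \ref{thm_strict}). The bounds of \cite{DQW} compare extremal H-eigenvalues of different orders through constants that involve the dimension. We show that, for a positive semi-definite Hankel tensor, a \emph{negative} eigenvalue in a leading block of the associated Hankel matrix forces a \emph{positive} lower bound at the higher orders, uniformly in the dimension. Berg, Chen and Ismail \cite{BCI} proved that a moment sequence is determinate if and only if $\lambda_{\min}(H_n)\to0$. By our estimate, the corresponding limit for an inherited tensor implies the existence of the measure as well as its uniqueness.

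Section 2 proves the eigenvalue estimate. Section 3 derives the converse inheritance property in one and in several variables. Section 4 constructs sequences with a prescribed set $S({\bf h})$. Section 5 contains examples, one of which disproves the conjectured third inheritance property of \cite{DQW}. Section 6 states an open question.

\section{The Strict Inheritance Property of Hankel Tensors}

In this section $N=qm$ with $q\ge2$. We first show that $L(p^N)^{1/N}$ shares two properties of an $L^N$ norm, although no measure is available. The letter $C$ denotes positive constants that may change from line to line.

\subsection{A H\"older Inequality}

For a subspace $V$ of a commutative real algebra, let $V^k$ be the span of the products of $k$ elements of $V$.

\begin{lemma}\label{lem_holder}
Let $L$ be a linear functional on $V^N$ with $L(P^m)\ge0$ for all $P\in V^q$, and put $\|a\|=L(a^N)^{1/N}$ for $a\in V$. Then
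$$
|L(a_1a_2\cdots a_N)|\le C\,\|a_1\|\,\|a_2\|\cdots\|a_N\|,\qquad a_1,\dots,a_N\in V,
$$
where $C$ depends only on $m$ and $q$.
\end{lemma}

\begin{proof}
We first claim that if ${\bf g}=(g_0,\dots,g_N)$ generates a positive semi-definite Hankel tensor of order $m$ and dimension $q+1$, then
\begin{equation}\label{eq_ends}
\max_k|g_k|\le C(g_0+g_N).
\end{equation}
These vectors form a closed cone on which $g_0,g_N\ge0$. By compactness, it suffices to exclude a nonzero ${\bf g}$ with $g_0=g_N=0$.

For such a ${\bf g}$, let $k$ be the least index with $g_k\ne0$, so that $0<k<N$. Let $F=p^m$, where $p$ has degree $q$ and $q$ distinct real roots. Apply the functional of ${\bf g}$ to $\eta^{-k}F(s+\eta t)$ and let $\eta\downarrow0$. This gives $g_kF^{(k)}(s)\ge0$ for all real $s$. By counting with Rolle's theorem, all $N-k$ roots of $F^{(k)}$ are real, and a root of multiplicity $e\ge2$ is a root of $F$ of multiplicity $e+k$. The multiple roots thus account for at most $q\max(m-k,0)$ of them. This is less than $N-k$ because $q\ge2$. So $F^{(k)}$ has a simple real root and changes sign, a contradiction. This proves \eqref{eq_ends}.

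For $a,b\in V$, the vector $g_k=L(a^{N-k}b^k)$ generates the nonnegative form $L\big((\sum_{i=0}^qx_ia^{q-i}b^i)^m\big)$. Hence \eqref{eq_ends} gives $\|a+b\|^N\le C(\|a\|^N+\|b\|^N)$. The polarization identity
$$
a_1\cdots a_N=\frac1{2^NN!}\sum_{\varepsilon\in\{\pm1\}^N}\varepsilon_1\cdots\varepsilon_N\,(\varepsilon_1a_1+\dots+\varepsilon_Na_N)^N
$$
now shows that $|L(a_1\cdots a_N)|\le C$ whenever all $\|a_i\|\le1$. Apply this to $a_i/(\|a_i\|+\eta)$ and let $\eta\downarrow0$. \qed
\end{proof}

\subsection{Pointwise Domination}

Let ${\bf h}=(h_0,\dots,h_{N(n-1)})$, and suppose that $\ten{H}_{m,q(n-1)+1}$ is positive semi-definite. Lemma \ref{lem_holder} applies to the space $V$ of real polynomials of degree less than $n$. Extend $L$ complex linearly. For a complex polynomial $P=a+\ii b$ with $a,b\in V$, put
$$
\|P\|=L\big((a^2+b^2)^{N/2}\big)^{1/N}.
$$
This quantity depends only on the function $|P|$ on $\R$.

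\begin{lemma}\label{lem_dom}
The number $\|P\|$ is well defined and comparable to $\max(\|a\|,\|b\|)$. The inequality of Lemma \ref{lem_holder} holds for complex polynomials of degree less than $n$. For such polynomials,
\begin{equation}\label{eq_dom}
|P|^2\le\sum_{i=1}^r|P_i|^2\ \text{ on }\R\qquad\Longrightarrow\qquad\|P\|^2\le C\sum_{i=1}^r\|P_i\|^2 .
\end{equation}
All the constants depend only on $m$ and $q$.
\end{lemma}

\begin{proof}
We use the averaging identity behind Hilbert's solution of Waring's problem (see \cite{Reznick92}). For $a_1,a_2,a_3\in V$, the ternary form $\xi\mapsto L\big((\xi_1a_1+\xi_2a_2+\xi_3a_3)^N\big)$ is nonnegative. Its mean over the unit sphere is a fixed positive multiple of $L\big((a_1^2+a_2^2+a_3^2)^{N/2}\big)$. All norms on the space of ternary forms of degree $N$ are equivalent, so
\begin{equation}\label{eq_three}
0\le\|a_1\|^N\le C\,L\big((a_1^2+a_2^2+a_3^2)^{N/2}\big).
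\end{equation}
With $a_3=0$, this shows that $\|P\|$ is defined and that $\|a\|,\|b\|\le C\|P\|$. Lemma \ref{lem_holder} gives $\|P\|\le C\max(\|a\|,\|b\|)$. By taking real and imaginary parts, the other two assertions reduce to real polynomials.

It remains to prove \eqref{eq_dom} for real $p,p_1,\dots,p_r$. The nonnegative univariate polynomial $\sum_ip_i^2-p^2$ is a sum of two squares of elements of $V$. By \eqref{eq_three}, and then by expanding the power and using Lemma \ref{lem_holder},
$$
\|p\|^N\le C\,L\Big(\big(\textstyle\sum_ip_i^2\big)^{N/2}\Big)\le C\big(\textstyle\sum_i\|p_i\|^2\big)^{N/2}.
$$
The constant does not depend on $r$. \qed
\end{proof}

\subsection{A Lower Bound Independent of the Dimension}

We need two facts about the cone $Q_e$ of sums of $e^{\rm th}$ powers of real linear forms in $u,v$, where $e$ is even.
\begin{itemize}
\item[(R1)] If $F$ is a positive definite binary form of degree $e$, then $(u^2+v^2)^kF\in Q_{e+2k}$ for all $k\ge k_0$. Here $k_0$ depends only on $e$ and on an upper bound for $\max F/\min F$ on the unit circle \cite[Theorem 3.12]{Reznick95}.
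\item[(R2)] The form $(u^2+v^2)^{e/2}$ is an interior point of $Q_e$ \cite{Reznick92}.
\end{itemize}

\begin{theorem}\label{thm_strict}
Let $m$ be even, $q\ge2$, $j\ge1$ and $\delta>0$. There is a constant $c=c(m,q,j,\delta)>0$ with the following property. Let $n>j$, and let ${\bf h}=(h_0,\dots,h_{qm(n-1)})$ generate a positive semi-definite Hankel tensor of order $m$. Suppose that $|h_k|\le1$ for $k\le qmj$ and that $\lambda_{\min}(H_{j+1})\le-\delta$. Then
$$
\lambda_{\min}(\ten{H}_{qm,n})\ge c .
$$
\end{theorem}

The negative eigenvalue supplies a positive polynomial $f$ with $L(f)<0$. We write $f$ as a sum of $m^{\rm th}$ powers of rational functions. If $\ten{H}_{qm,n}$ had a small H-eigenvalue, then these rational functions could be replaced by polynomials at a small cost. The replacement of $1/(t-z)$ in Step 3 is the classical device of M.~Riesz and Mergelyan in polynomial approximation (see \cite{Koosis}).

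\begin{proof}
In this proof, all constants and bounds depend only on $m,q,j,\delta$. Let $p=\sum_kx_kt^k\in V$ satisfy $\sum_kx_k^N=1$, and put $\tau=\|p\|$. By \eqref{eq_min}, we must bound $\tau$ from below, and we may assume $\tau\le1$.

\emph{Step 1: a polynomial that is large on a vertical ray.}
Since $\sum_kx_k^2\ge1$, Parseval's identity gives a point $x+\ii y$ on the unit circle with $y\ge0$ and $|p(x+\ii y)|\ge1$. Obtain $P$ from $p$ by replacing each root in the open upper half-plane by its conjugate. Then $|P|=|p|$ on $\R$, so $\|P\|=\tau$. The replacement does not decrease the distance from any root to $x+\ii y$, and afterwards these distances increase with $y$. Hence
\begin{equation}\label{eq_ray}
|P(x+\ii y')|\ge1\qquad\text{for all }y'\ge1 .
\end{equation}

\emph{Step 2: an identity with simple poles.}
Choose a real polynomial $g$ of degree at most $j$, whose coefficient vector has Euclidean length one, such that $L(g^2)\le-\delta$. Put
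$$
\omega=1+(t-x)^2,\qquad\varepsilon=5^{-mj/2}\delta/4,\qquad f=g^2+2\varepsilon\omega^{mj/2}.
$$
The absolute values of the coefficients of $\omega$ sum to at most $5$. Therefore $L(f)\le-\delta/2$.

Regard polynomials in $t-x$ as dehomogenized binary forms. By (R1), there is a constant $r\ge1$ such that $(g^2+\varepsilon\omega^{mj/2})\omega^{mr}\in Q_{m(j+2r)}$. Let
$$
W=\prod_{l=1}^r\big((t-x)^2+y_l^2\big),
$$
where $y_1,\dots,y_r>1$ are distinct. Then
$$
fW^m=(g^2+\varepsilon\omega^{mj/2})\omega^{mr}+\big[\varepsilon\omega^{mj/2+mr}+f\cdot(W^m-\omega^{mr})\big].
$$
The coefficients of $f$ are bounded. By (R2), we can fix the $y_l$ so close to $1$, independently of $g$ and $x$, that the bracket also lies in $Q_{m(j+2r)}$. Thus $fW^m=\sum_iG_i^m$ with real polynomials $G_i$ of degree at most $j+2r$. The number of terms can be bounded by Carath\'eodory's theorem. Integrating the identity over $[0,1]$ bounds the coefficients of the $G_i$.

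Let $Z=\{x\pm\ii y_l:1\le l\le r\}$, and expand
$$
\frac{G_i}{W}=b_i(t)+\sum_{z\in Z}\frac{\beta_{i,z}}{t-z}.
$$
Here $b_i$ is real of degree at most $j$, $\beta_{i,\bar z}=\overline{\beta_{i,z}}$, and all coefficients are bounded. Introduce indeterminates $U_z$, $z\in Z$, and put
$$
\Phi=\sum_i\Big(b_i(t)+\sum_{z\in Z}\beta_{i,z}U_z\Big)^m-f(t),\qquad e_z=1-(t-z)U_z .
$$
The polynomial $\Phi$ has degree at most $mj$ in $t$ and total degree at most $m$ in the $U_z$. Reduce its monomials repeatedly by the identities
$$
tU_z=zU_z+1-e_z,\qquad U_zU_w=\frac{U_z-U_w+U_we_z-U_ze_w}{z-w}\quad(z\ne w),
$$
setting aside the multiples of the $e_z$. Each reduction lowers the total degree of the monomials that are kept. We end with a linear combination of the monomials $t^k$ ($k\ge0$) and $U_z^k$ ($k\ge1$). The substitution $U_z=1/(t-z)$ annihilates $\Phi$ and all $e_z$, so this combination is zero by the uniqueness of partial fractions. Consequently,
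\begin{equation}\label{eq_ideal}
\Phi=\sum_{z\in Z}e_zA_z(t,U),
\end{equation}
where each $A_z$ has bounded coefficients, degree at most $mj$ in $t$, and total degree at most $m-1$ in $U$.

\emph{Step 3: removing the poles.}
For $z\in Z$ in the upper half-plane, let $P_z=P/P(z)$, and let $P_{\bar z}$ be the polynomial with the conjugate coefficients. For every $z\in Z$,
$$
u_z=\frac{1-P_z}{t-z}
$$
is a polynomial of degree less than $n$. By \eqref{eq_ray}, we have $\|P_z\|\le\tau$. On $\R$ we have $|t-z|\ge1$, and so $|u_z|^2\le2+2|P|^2$. Hence $\|u_z\|\le C$ by \eqref{eq_dom}.

Substitute $U_z=u_z$ in \eqref{eq_ideal}. Then $e_z$ becomes $P_z$, and the real polynomials $p_i=b_i+\sum_z\beta_{i,z}u_z\in V$ satisfy
$$
\sum_ip_i^m-f=\sum_{z\in Z}P_zA_z(t,u).
$$
Up to a bounded coefficient, each term on the right is a product of $N$ polynomials of degree less than $n$. One factor is $P_z$, and $m-1$ factors are equal to some $u_w$ or to $1$. The remaining $N-m\ge m$ factors have the form $t^a$ with $0\le a\le j$, and $\|t^a\|=h_{Na}^{1/N}\le1$. The H\"older inequality gives
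$$
\frac\delta2\le\sum_iL(p_i^m)-L(f)\le C\tau ,
$$
which is the required bound. \qed
\end{proof}

\begin{corollary}\label{cor_limit}
Let ${\bf h}$ be an infinite $m$-positive sequence. If $\lambda_{\min}(\ten{H}_{qm,n})\to0$ as $n\to\infty$ for some $q\ge2$, then ${\bf h}$ is the moment sequence of exactly one positive measure on $\R$.
\end{corollary}

\begin{proof}
If some $H_{j+1}$ had a negative eigenvalue, then Theorem \ref{thm_strict}, applied to a positive multiple of ${\bf h}$, would contradict the hypothesis. So ${\bf h}$ is a moment sequence. If it were indeterminate, then $\lambda_{\min}(H_n)\ge\gamma>0$ for all $n$ by \cite{BCI}. Jensen's inequality would give
$$
L(p^N)\ge h_0^{1-N/2}L(p^2)^{N/2}\ge h_0^{1-N/2}\gamma^{N/2}\sum\nolimits_kx_k^N,
$$
which again contradicts the hypothesis. \qed
\end{proof}

\section{The Converse Inheritance Property of Hankel Tensors}

We now show that the lower bound of Theorem \ref{thm_strict} cannot hold when the diagonal entries grow slowly. In the series below, a negative power of zero is read as $\infty$.

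\subsection{Higher-Order Implies Lower-Order}

We use the Denjoy--Carleman theorem \cite{Koosis} in the following form. Let $(a_k)$ be positive and log-convex with $\sum_ka_k^{-1/k}=\infty$. If a smooth function $\psi$ on an interval satisfies $|\psi^{(k)}|\le Ca_k$ for all $k\ge0$ and vanishes to infinite order at a point, then $\psi=0$.

\begin{theorem}\label{thm_converse}
Let $m$ be even, and let ${\bf h}$ be an infinite $m$-positive sequence with
\begin{equation}\label{eq_carleman}
\sum_{k=1}^\infty h_{mk}^{-1/(mk)}=\infty .
\end{equation}
Then ${\bf h}$ is strong, and it is the moment sequence of exactly one positive measure on $\R$.
\end{theorem}

\begin{proof}
It suffices to prove that ${\bf h}$ is strong. Existence and uniqueness of the measure then follow from the theorems of Hamburger and Carleman \cite{Schmudgen17}. Take $N=2m$. Either the even or the odd terms of \eqref{eq_carleman} have an infinite sum.

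\emph{Case 1: $\sum_kh_{Nk}^{-1/(Nk)}=\infty$.}
Suppose that ${\bf h}$ is not strong. By Theorem \ref{thm_strict} and Lemma \ref{lem_dom}, the coefficients of every complex polynomial $P$ are bounded by $C\|P\|$. Here $C$ depends on ${\bf h}$ but not on the degree of $P$. Hence $|P(\ii/2)|\le C\|P\|$.

On the space of continuous functions $\phi:\R\to\mathbb{C}$ of polynomial growth, define
$$
\rho(\phi)=\inf\Big\{\big(\textstyle\sum_i\|P_i\|^2\big)^{1/2}:\ |\phi|^2\le\textstyle\sum_i|P_i|^2\text{ on }\R\Big\},
$$
where the infimum is over finite families of polynomials. This is homogeneous and monotone in $|\phi|$. It is a seminorm, because $|\phi_1+\phi_2|^2\le|\phi_1|^2/\theta+|\phi_2|^2/(1-\theta)$ for $0<\theta<1$. By \eqref{eq_dom}, we have $\|P\|\le C\rho(P)$. The Hahn--Banach theorem therefore extends $P\mapsto P(\ii/2)$ to a linear functional $\Lambda$ with $|\Lambda(\phi)|\le C\rho(\phi)$.

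Put $a_k=\rho(t^k)$. Then $2^{-k}\le Ca_k$ and $a_k\le h_{Nk}^{1/N}$, so $a_k>0$ and $\sum_ka_k^{-1/k}=\infty$. The inequality $2|t|^k\le\theta|t|^{k-1}+\theta^{-1}|t|^{k+1}$, valid for all $\theta>0$, shows that $(a_k)$ is log-convex.

Consider $\psi(\xi)=\Lambda(e^{-\ii\xi t})$ for real $\xi$. The bound $|e^{-\ii\eta t}-1+\ii\eta t|\le\eta^2t^2/2$ permits repeated differentiation under $\Lambda$. We obtain
$$
|\psi^{(k)}(\xi)|\le Ca_k,\qquad\psi^{(k)}(0)=\Lambda\big((-\ii t)^k\big)=2^{-k}.
$$
The Denjoy--Carleman theorem applies to $\psi(\xi)-e^{\xi/2}$ on every bounded interval around $0$. It gives $\psi(\xi)=e^{\xi/2}$ on $\R$, which contradicts $|\psi|\le Ca_0$.

\emph{Case 2: $\sum_kb_k=\infty$, where $b_k=h_{Nk+m}^{-1/(Nk+m)}$ for $k\ge0$.}
The sequence $h'_k=h_{k+m}$ is $m$-positive, because its functional takes the value $L\big((tp)^m\big)$ at $p^m$. If $h'_0=0$, then ${\bf h}'=0$ by Lemma \ref{lem_holder}, and Case 1 applies to ${\bf h}$. Otherwise $\sum_{k\ge1}b_k=\infty$. For $k\ge1$ we have
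$$
b_k\le2b_k^{1+1/(2k)}+4^{-k}=2(h'_{Nk})^{-1/(Nk)}+4^{-k}.
$$
So ${\bf h}'$ is a moment sequence by Case 1. As $t^{Nk-m}\le1+t^{Nk}$, it follows that $h_{Nk}\le h'_0+h'_{Nk}$. Thus
$$
h_{Nk}^{-1/(Nk)}\ge C^{-1}\min\big\{1,(h'_{Nk})^{-1/(Nk)}\big\}.
$$
The moments $h'_{Nk}$, $k\ge1$, are either all positive or all zero, and in both cases the right-hand side has an infinite sum. Hence Case 1 applies to ${\bf h}$. \qed
\end{proof}

For a growth sequence, $M_k^{1/k}$ is nondecreasing. So $\sum_kM_k^{-1/k}=\infty$ implies $\sum_kM_{mk}^{-1/(mk)}=\infty$ for every $m$. Together with the first inheritance property, this gives the following.

\begin{corollary}\label{cor_all}
Let $(M_k)$ be a growth sequence with $\sum_kM_k^{-1/k}=\infty$, and let $|h_k|\le M_k$ for all $k$. Then $S({\bf h})$ is either empty or contains all even orders.
\end{corollary}

For these infinite sequences, positive semi-definiteness in all dimensions is therefore equivalent to the sum-of-squares property in all dimensions, and the decomposition algorithms of \cite{DQW} apply.

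\subsection{Several Variables}

The case $m=2$ of the next theorem is Nussbaum's theorem \cite{Nussbaum}, with the usual localization of the support \cite{Schmudgen17}. We use the following result of Berg and Christensen \cite{BC83} (see also \cite[Section 2.2]{Schmudgen20}): if the moments of a measure $\mu$ on $\R$ satisfy Carleman's condition, then the polynomials are dense in $L^r(\mu)$ for all $1\le r<\infty$.

\begin{theorem}\label{thm_multi}
Let $m$ be even, and let $L$ be a linear functional on $\R[t_1,\dots,t_d]$ with $L(p^m)\ge0$ for all $p$. Suppose that
$$
\sum_{k=1}^\infty L(t_i^{mk})^{-1/(mk)}=\infty,\qquad i=1,\dots,d .
$$
Then $L$ is integration against a unique positive measure $\mu$ on $\R^d$. If a polynomial $g$ satisfies $L(gp^m)\ge0$ for all $p$, then $g\ge0$ on the support of $\mu$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_converse}, the restriction of $L$ to $\R[t_i]$ is given by a measure $\mu_i$, which satisfies Carleman's condition. Choose a multiple $N$ of $m$ with $N\ge\max(2m,d)$. Lemma \ref{lem_holder}, with $N-d$ factors equal to $1$, gives
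$$
\big|L\big(f_1(t_1)\cdots f_d(t_d)\big)\big|\le C\prod_{i=1}^d\|f_i\|_{L^N(\mu_i)} .
$$
So this multilinear form extends continuously to a form $T$ on $\prod_iL^N(\mu_i)$.

Given Borel sets $B_i\subset\R$, choose polynomials $p_i$ tending to the indicator function $1_{B_i}$ in $L^{2mN}(\mu_i)$. Then
$$
T(1_{B_1},\dots,1_{B_d})=\lim L\big((p_1(t_1)\cdots p_d(t_d))^m\big)\ge0 .
$$
Let $f=\sum_\alpha f_\alpha t^\alpha$ be nonnegative on $\R^d$, and let $s:\R\to\R$ be a Borel function with finitely many values. By multilinearity,
$$
\sum_\alpha f_\alpha T(s^{\alpha_1},\dots,s^{\alpha_d})=\sum_{c\in s(\R)^d}f(c)\,T(1_{\{s=c_1\}},\dots,1_{\{s=c_d\}})\ge0 .
$$
Let $s(t)\to t$ pointwise with $|s(t)|\le|t|$. By dominated convergence, the left-hand side tends to $L(f)$, so $L(f)\ge0$. Haviland's theorem now gives a representing measure $\mu$. It is unique by Petersen's theorem, because its marginals $\mu_i$ are determinate (see \cite{Schmudgen17} for both theorems).

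Finally, $(p_1\cdots p_d)^m$ tends in $L^2(\mu)$ to the indicator function of $B=B_1\times\dots\times B_d$. Hence $\int_Bg\,d\mu\ge0$ for every box $B$, which proves the last assertion. \qed
\end{proof}

The duality argument of Lasserre \cite{Lasserre}, who treated sums of squares, now applies to higher powers.

\begin{corollary}\label{cor_powers}
Let $m$ be even, and let $(M_k)$ be a growth sequence with $\sum_kM_k^{-1/k}=\infty$. Put
$$
\Theta_r=\sum_{i=1}^d\sum_{k=0}^r\frac{t_i^{mk}}{M_{mk}} .
$$
If the polynomial $f$ is nonnegative on $\R^d$ and $\varepsilon>0$, then $f+\varepsilon\Theta_r$ is a sum of $m^{\rm th}$ powers of real polynomials for all large $r$.
\end{corollary}

\begin{proof}
If the conclusion holds for one $r$, then it holds for all larger $r$. Suppose that it holds for none. The sums of $m^{\rm th}$ powers of degree at most $mr$ form a closed cone. So for large $r$ there is a functional $L_r$ that is nonnegative on this cone and satisfies $L_r(f+\varepsilon\Theta_r)<0$.

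Fix a monomial $t^\alpha$. Apply Lemma \ref{lem_holder} to the space of polynomials of degree at most one, with $N\ge|\alpha|$. This gives $|L_r(t^\alpha)|\le C_\alpha L_r(\Theta_r)$ for all large $r$. In particular, $L_r(\Theta_r)>0$ for large $r$, and we normalize it to be $1$. A subsequence of the $L_r$ then converges on every monomial. The limit $L$ is nonnegative on $m^{\rm th}$ powers, and it satisfies $L(t_i^{mk})\le M_{mk}$ and $L(f)\le-\varepsilon$. This contradicts Theorem \ref{thm_multi}. \qed
\end{proof}

\section{Inheritance beyond Carleman's Condition}

Throughout this section, $(M_k)$ is a growth sequence with $\sum_kM_k^{-1/k}<\infty$. In the three lemmas below, $S$ is a nonempty set of even orders that is closed under taking multiples, and
$$
\ten{P}=\{p^m:\ p\in\R[t],\ m\in S\}.
$$
We shall destroy positivity at the orders outside $S$ one at a time, while keeping the functional nonnegative on $\ten{P}$.

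\subsection{A Measure That Controls Coefficients}

The ratios $\kappa_k=M_k/M_{k-1}$ are nondecreasing. Since $\kappa_k\ge M_k^{1/k}$, we have $\sum_k1/\kappa_k<\infty$. Replacing $\kappa_k$ by $\min(\kappa_k,k^2)$ keeps these two properties and does not increase any $M_k$. We therefore assume $\kappa_k\le k^2$.

Call a sequence $(a_k)$ \emph{negligible} if $(|a_k|/M_k)^{1/k}\to0$. Geometric sequences are negligible. Negligible sequences are closed under addition and under multiplication by geometric sequences.

Choose numbers $0<\sigma_k\le\kappa_k/2$ with $\sigma_k/\kappa_k\to0$ and $\sum_k1/\sigma_k<\infty$. Define
$$
E(z)=\prod_{k\ge1}\Big(1-\frac{\ii z}{\sigma_k}\Big),\qquad d\mu(t)=\frac{dt}{\pi(1+t^2)|E(t)|},\qquad s_k=\int|t|^k\,d\mu .
$$
Weights of this kind are standard in the theory of non-quasi-analytic classes \cite{Koosis}.

\begin{lemma}\label{lem_measure}
The sequence $(s_k)$ is negligible, and $s_k\le2^{-k}M_k$. There is a constant $C$ such that every real polynomial $f=\sum_kf_kt^k$ satisfies
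$$
|f_k|\le C\,2^k\int|f|\,d\mu,\qquad k\ge0 .
$$
\end{lemma}

\begin{proof}
On the closed upper half-plane, $|1-\ii z/\sigma_k|\ge\max(1,|z|/\sigma_k)$. Thus $|E(z)|\ge|z|^k/(\sigma_1\cdots\sigma_k)$ for every $k\ge0$. This gives $s_k\le\sigma_1\cdots\sigma_k$, and the assertions about $(s_k)$ follow.

It also shows that $f/E$ is bounded and analytic on the upper half-plane. Let $z=x+\ii y$ with $|z|=1$ and $y>0$. Then $|t-z|^2\ge(1-|x|)(1+t^2)\ge y^2(1+t^2)/2$. Poisson's formula for $f/E$ gives
$$
y\,|f(z)|\le2|E(z)|\int|f|\,d\mu .
$$
Since $|z^2-1|=2y$ and $f$ is real, $|(z^2-1)f(z)|\le C\int|f|\,d\mu$ on the unit circle, and hence in the unit disc. Now apply Cauchy's estimate on $|z|=1/2$. \qed
\end{proof}

\subsection{Destroying a Single Order}

Fix an even $D\ge2$ with $D\notin S$. The elements of $\ten{P}$ of degree at most $D$, normalized by $\int_0^1f\,dt=1$, form a compact set. So they generate a closed convex cone. This cone does not contain $t^D$. Indeed, every nonnegative summand of $t^D$ is a multiple of $t^D$, and $t^D\in\ten{P}$ would make $D$ a multiple of an element of $S$.

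Separate $t^D$ from the cone and add a small multiple of $\int_0^1$. After scaling, we obtain a functional $\ell$ on the polynomials of degree at most $D$ with
\begin{equation}\label{eq_ell}
|\ell(t^k)|\le1,\qquad\ell(t^D)=-\gamma<0,\qquad\ell(f)>0\ \text{ if }\ 0\ne f\in\ten{P},\ \deg f\le D .
\end{equation}
Extend it by $\ell(t^k)=0$ for $k>D$.

\begin{lemma}\label{lem_local}
For all sufficiently small $\eta>0$, the functional
$$
\Lambda_\eta(f)=\ell\big(f(\eta t)\big)+\eta^{D+1/2}\int f\,d\mu
$$
is nonnegative on $\ten{P}$.
\end{lemma}

\begin{proof}
Otherwise, along a sequence $\eta\to0$, there are $f=f_\eta\in\ten{P}$ with $\Lambda_\eta(f)<0$. Put $F(t)=f(\eta t)=\sum_kF_kt^k$. Then $\ell(F)<0$, so we may normalize $\max_{k\le D}|F_k|=1$. It follows that $\eta^{D+1/2}\int f\,d\mu\le D+1$, and Lemma \ref{lem_measure} gives
$$
|F_k|\le C\,2^k\eta^{k-D-1/2}.
$$
Hence a subsequence of the $F$ converges, locally uniformly on $\mathbb{C}$, to a nonzero polynomial $F_\infty$ of degree at most $D$. This limit is nonnegative on $\R$, and $\ell(F_\infty)\le0$.

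Surround the roots of $F_\infty$ by small disjoint discs. Take a member $F=p^m$, $m\in S$, far along the subsequence. By Hurwitz's theorem, $F$ and $F_\infty$ have equally many roots in each disc. So every root of $F_\infty$ has a multiplicity divisible by $m$, and $F_\infty\in\ten{P}$. This contradicts \eqref{eq_ell}. \qed
\end{proof}

By translating $\Lambda_\eta$ far along the real axis, we can make its negativity outweigh a given functional.

\begin{lemma}\label{lem_far}
Let $\varepsilon>0$, and let $L'$ be a functional whose moments $L'(t^k)$ are negligible. There are a functional $K$ and a $D^{\rm th}$ power $f$ of a real polynomial such that $K$ is nonnegative on $\ten{P}$, the moments of $K$ are negligible, $|K(t^k)|\le M_k$ for all $k$, and
$$
(L'+\varepsilon K)(f)<0 .
$$
\end{lemma}

\begin{proof}
Put $v_n=\frac1n\log M_n$. Then $v_n\le2\log n$ and $\log\kappa_n-v_n=(n-1)(v_n-v_{n-1})$. If the last quantity exceeded $3$ for all large $n$, then $v_n\ge3\log n-O(1)$, which is impossible. So $\kappa_n^n\le e^{3n}M_n$ for infinitely many $n$.

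Take a large $n$ with this property, and put $R=\kappa_n/2\ge1$ and $\eta=16^{-n}$. As $(\kappa_k)$ is nondecreasing,
\begin{equation}\label{eq_scale}
\kappa_n^k\le e^{3n}M_k\quad(k\ge0),\qquad M_k\le(2R)^k\ \text{ and }\ s_k\le R^k\quad(k\le n).
\end{equation}
Define
$$
K(F)=\tfrac13e^{-3n}\Lambda_\eta\big(F(t+R)\big).
$$
By Lemma \ref{lem_local}, $K$ is nonnegative on $\ten{P}$. Moreover,
$$
\big|\Lambda_\eta\big((t+R)^k\big)\big|\le(R+\eta)^k+2^k(R^k+s_k)\le2\kappa_n^k+2^ks_k\le3e^{3n}M_k .
$$
So $|K(t^k)|\le M_k$, and for each fixed $n$ these moments are negligible.

Let $a$ be the multiple of $D$ with $n-2D<a\le n-D$, and let
$$
f=(t/R)^a(t-R)^D .
$$
This is a $D^{\rm th}$ power. By \eqref{eq_scale} and $2R\le n^2$,
$$
\int(1+t/R)^at^D\,d\mu\le2^a(s_D+R^{-a}s_{a+D})\le2^nn^{2D}.
$$
Since $\ell\big(f(\eta t+R)\big)=-\gamma\eta^D$, we obtain for large $n$
\begin{equation}\label{eq_gain}
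K(f)\le\tfrac13e^{-3n}\eta^D\big(-\gamma+2^{-n}n^{2D}\big)\le-\tfrac\gamma6\big(e^316^D\big)^{-n}.
\end{equation}
On the other hand, expanding $(t-R)^D$ and using \eqref{eq_scale} gives
$$
|L'(f)|\le(2R)^D\max_{a\le k\le a+D}\frac{|L'(t^k)|}{R^k}\le n^{2D}2^n\max_{a\le k\le a+D}\frac{|L'(t^k)|}{M_k}.
$$
The moments of $L'$ are negligible, so this tends to zero faster than every geometric sequence in $n$. By \eqref{eq_gain}, we have $(L'+\varepsilon K)(f)<0$ once $n$ is large enough. \qed
\end{proof}

\subsection{The Possible Sets of Orders}

\begin{theorem}\label{thm_sets}
Let $(M_k)$ be a growth sequence with $\sum_kM_k^{-1/k}<\infty$, and let $S\subset\{2,4,6,\dots\}$. There is an infinite sequence ${\bf h}$ with $|h_k|\le M_k$ for all $k$ and $S({\bf h})=S$ if and only if $S$ is closed under taking multiples.
\end{theorem}

\begin{proof}
Necessity is the first inheritance property \cite{DQW}. If $S$ is empty, take ${\bf h}=(-1,0,0,\dots)$. Otherwise, let $D_1,D_2,\dots$ be the even orders outside $S$. This list may be empty, finite or infinite.

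Starting from $L_0=0$, we construct functionals $L_j=L_{j-1}+\varepsilon_jK_j$ with negligible moments, and $D_j^{\rm th}$ powers $f_j=\sum_kf_{j,k}t^k$ with $L_j(f_j)<0$. At step $j$, first choose $0<\varepsilon_j\le2^{-j}$ such that
$$
\varepsilon_j\sum_k|f_{i,k}|M_k\le2^{-j}|L_i(f_i)|\qquad\text{for all }i<j .
$$
Then obtain $K_j$ and $f_j$ from Lemma \ref{lem_far}, with $D=D_j$, $L'=L_{j-1}$ and $\varepsilon=\varepsilon_j$.

The functional $L=\sum_j\varepsilon_jK_j$ satisfies $|L(t^k)|\le M_k$ and is nonnegative on $\ten{P}$. For every $i$,
$$
L(f_i)\le L_i(f_i)+\sum_{j>i}2^{-j}|L_i(f_i)|<0 .
$$
Thus $h_k=L(t^k)$ has $S({\bf h})=S$. \qed
\end{proof}

The divergence condition in Corollary \ref{cor_powers} is also necessary for each even $m\ge4$, already when $d=1$. Indeed, apply Theorem \ref{thm_sets} to the growth sequence $(2^{-k}M_k)$ and the set of multiples of $m$. We get an $m$-positive $L$ with $L(\Theta_r)\le2$ for all $r$, and with $L(g^2)<0$ for some $g$. For small $\varepsilon$, no $g^2+\varepsilon\Theta_r$ is then a sum of $m^{\rm th}$ powers.

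\section{Examples}

The first example locates the threshold among powers of the factorial.

\begin{example}\label{ex_factorial}
If $|h_k|\le CR^kk!$ and ${\bf h}$ is $m$-positive for one even $m$, then ${\bf h}$ is strong by Theorem \ref{thm_converse}. Now let $\alpha>1$, and form the measure $\mu$ of Section 4.1 with $\sigma_k=k^\alpha$. Take $S=\{4,6,8,\dots\}$ and $D=2$. The only elements of $\ten{P}$ of degree at most $2$ are constants. So the values $\ell(1)=1$, $\ell(t)=0$, $\ell(t^2)=-1$ satisfy \eqref{eq_ell}. By Lemma \ref{lem_local}, for small $\eta$ the sequence
$$
{\bf h}=(1,0,-\eta^2,0,0,\dots)+\eta^{5/2}\Big(\int t^k\,d\mu\Big)_{k\ge0}
$$
generates positive semi-definite Hankel tensors of every even order $m\ge4$ and every dimension. It satisfies $|h_k|\le2(k!)^\alpha$ and $h_2<0$.
\end{example}

The restriction $q\ge2$ in Theorem \ref{thm_strict} and Corollary \ref{cor_limit} cannot be removed.

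\begin{example}\label{ex_q}
Fix an even $m\ge4$ and take ${\bf h}$ from Example \ref{ex_factorial}. Replace $h_0$ by $h_0-\theta$, where $\theta=\inf\{L(p^m):p(0)=1\}$. The new sequence is still $m$-positive, and it still has $h_2<0$. Its infimum over $p(0)=1$ is zero. Hence $\lambda_{\min}(\ten{H}_{m,n})\to0$ by \eqref{eq_min}, although there is no representing measure.
\end{example}

Our theorems all start from an even order. The third inheritance property, conjectured in \cite{DQW}, asserts that the absence of negative H-eigenvalues passes to multiples from an odd order as well. It fails for a simple reason.

\begin{example}
Let ${\bf h}=(-1,1,-1,1,-1,1,-1)$ and ${\bf v}=(1,-1,1)^\top$. The H-eigenvalue equation of $\ten{H}_{3,3}$ is
$$
-({\bf v}^\top{\bf x})^2\,{\bf v}=\lambda\,(x_0^2,x_1^2,x_2^2)^\top,\qquad{\bf 0}\ne{\bf x}\in\R^3 .
$$
The right-hand side cannot have entries of both signs. So ${\bf v}^\top{\bf x}=0$, and $0$ is the only H-eigenvalue. The tensor $\ten{H}_{6,2}$ with the same generating vector has the form $-(y_0-y_1)^6$. It has the H-eigenvalue $-32$, with H-eigenvector $(1,-1)^\top$.
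\end{example}

\section{Strict Inheritance at the Original Order}

Theorem \ref{thm_strict} gives uniform positive definiteness only at proper multiples of $m$. Example \ref{ex_q} shows that this is necessary, but it does so by changing the single entry $h_0$. This suggests discarding an initial segment of the sequence.

\bigskip
\noindent{\bf Question.} Let ${\bf h}$ be $m$-positive and not strong. Is there an integer $s\ge1$ such that the $m^{\rm th}$-order Hankel tensors generated by $(h_{k+ms})_{k\ge0}$ have minimal H-eigenvalues bounded away from zero?
\bigskip

Our proof does not decide this, because the H\"older inequality of Lemma \ref{lem_holder} fails for $q=1$ and $m\ge4$. A positive answer would give a spectral criterion for the existence of a measure that uses only the order at which positivity is assumed.

\end{document}
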